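# Searching for significant patterns without strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a categorical covariate, significant pattern mining can be calibrated by permuting the class labels within strata. With continuous covariates there are no strata, and the exact conditional null distribution is generically a single point. We give a replacement for within-stratum permutation in logistic models with $n$ samples, $d$ fixed covariates, bounded log-odds and unknown coefficients. If all leverages are $o(1/\log^2 n)$, which allows $d=o(n/\log^2 n)$, our algorithm discards a vanishing fraction of the labels and resamples the rest in $O(nd)$ time per copy. The data and any number of copies are exchangeable up to total variation $n^{-A}$, for any fixed $A$. The resulting Westfall–Young procedure matches, to first order, an oracle that knows the coefficients. We also prove that discarding labels is necessary, and that the leverage condition is optimal up to one logarithmic factor.

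## 1 Introduction

*Significant pattern mining* searches a very large family of feature combinations for those associated with a binary label. There are two main ways to correct for the size of this search: Tarone's testability criterion [1, 2] and Westfall–Young permutation testing [3, 4]. Both use the fact that, under the null hypothesis, the labels have a known conditional distribution.

Llinares-López, Papaxanthos, Bodenham and Borgwardt [5, 6] extended the first approach to a categorical covariate by means of the Cochran–Mantel–Haenszel (CMH) test. Once the number of cases in each stratum is fixed, the labels are uniformly permuted within strata, and the unknown effect of the covariate disappears.

Many of the confounders that motivated their work, such as age and genetic ancestry, are continuous. They can be cut into strata [7], but this leaves residual confounding, and the number of cells grows exponentially with the number of covariates. Exact conditioning in a logistic model [8] does not help, because for a generic real covariate the sufficient statistic determines every label.

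*Our goal is to obtain a known, efficiently samplable null distribution for the labels when the covariates are continuous and almost as numerous as the samples.*

Section 2 states the problem and reviews earlier work. In Section 3 we turn a few labels into a vector whose law is almost exactly Gaussian, with known covariance and with mean equal to the *true* coefficient vector. This vector lets us resample all the other labels without knowing the coefficients. Section 4 shows that the resulting test has oracle power and gives two impossibility results. The longer proofs are in the Appendix.

## 2 Pattern mining with covariates and the resampling problem

### 2.1 The null model

We observe $n$ transactions with labels $y_i\in\{0,1\}$ and covariates $z_i\in\mathbb R^d$. The $z_i$ are the rows of a matrix $Z$ of rank $d$. Transactions and covariates are treated as fixed. A pattern $\mathcal S$ in a finite search space $\mathcal M$ is represented by its occurrence vector $x_{\mathcal S}\in\{0,1\}^n$.

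Let $\sigma(t)=1/(1+e^{-t})$. The null hypothesis is that the labels are independent with
$$
\mathbb P(y_i=1)=\mu_i:=\sigma(z_i\cdot\theta),\qquad \max_i|z_i\cdot\theta|\le B. \tag{1}
$$
The bound $B$ is known and $\theta$ is not. We call a vector $\theta$ that obeys the bound *admissible*. Throughout, $c$ and $C$ denote positive constants that depend only on $B$ and may change from line to line.

After a QR decomposition, which costs $O(nd^2)$, we may assume $Z^\top Z=I$. The largest *leverage* is then
$$h=\max_i|z_i|^2\ \ge\ d/n.$$
Evenly spread designs have $h=O(d/n)$. We assume neither sparsity nor any distribution for the covariates.

### 2.2 Scores and the Westfall–Young procedure

For positive weights $w$, let $x_{\mathcal S}^w$ be the residual of the $w$-weighted least squares regression of $x_{\mathcal S}$ on $Z$, scaled so that $\sum_iw_i(x^w_{\mathcal S,i})^2=1$. Patterns with zero residual are omitted. With $w_i=\mu_i(1-\mu_i)$, the *oracle score* is
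$$
T^\circ_{\mathcal S}(y)=\sum_{i=1}^n x^w_{\mathcal S,i}\,(y_i-\mu_i). \tag{2}
$$
This is the efficient score for adding $\mathcal S$ to model (1). If $Z$ encodes strata and $\mu_i$ is replaced by the fraction of cases in the stratum, its square is the CMH statistic of [5].

Given observed scores $T_{\mathcal S}$ and resampled scores $T^{(1)}_{\mathcal S},\dots,T^{(J)}_{\mathcal S}$, the Westfall–Young procedure reports $\mathcal S$ if
$$
1+\#\Big\{j:\ \max_{\mathcal S'}|T^{(j)}_{\mathcal S'}|\ge|T_{\mathcal S}|\Big\}\le\alpha(J+1). \tag{3}
$$
If the $J+1$ families of scores are exchangeable, the probability of reporting anything is at most $\alpha$. An oracle would use (2) and draw fresh labels from (1).

### 2.3 Resampling from an unknown null

One can resample from estimated probabilities [9, 10]. The general error bound in [10] is the total variation distance between the true and estimated laws of the whole label vector. It is small only if $\theta$ is estimated from a much larger independent sample.

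The closest work is approximate co-sufficient sampling, due to Barber and Janson [11]. It conditions on a perturbed maximum likelihood estimate, and its error vanishes under classical likelihood asymptotics. Zhu and Barber [12] extend it to constrained and penalised estimators. We know of no published sampler with such a guarantee for dense logistic models with $d$ nearly linear in $n$.

There are high-dimensional results for particular statistics. They cover Gaussian designs [13], jackknife corrections for $d$ up to about $n^{2/3}$ [14], nuisance parameters in blocks of bounded dimension [15], and worst-case bounds on the likelihood ratio [16]. They do not supply copies of the labels, which is what (3) needs to account for dependence among patterns.

## 3 Efficient generation of exchangeable labels: FastExchange

The algorithm maintains a vector $u\in\mathbb R^d$, the *reservoir*, which absorbs the change in $Z^\top y$ whenever a label is resampled. This device is modelled on the "demon" of Creutz [17]. In one dimension the reservoir resembles the up-and-down designs of Durham and Flournoy [18], whose stationary law under a logistic response is a mixture of discrete normal laws. Obtaining exchangeable copies by running a chain in both directions is due to Besag and Clifford [19]. The main new step is to prepare the reservoir from the data, in high dimension and with exponentially small error.

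### 3.1 The algorithm

There are two parameters: the number $m$ of labels to discard and an accuracy parameter $k$. Put $\rho=m/n$ and $r=k/\rho$. We require
$$
k\ge k_0,\qquad k^2h\le\rho\le 1/11, \tag{4}
$$
where $k_0$ is a large constant depending on $B$. Let $\psi(t)=\operatorname{sign}(t)\,(|t|-B-1)_+$.

```
Algorithm 1: FastExchange

function exchange(u, y, z, r)
    v ← u + r y z
    q ← σ(z·v − r|z|²/2)
    draw b ~ Bernoulli(q)
    return (v − r b z, b)

function prepare(Z, y)
    draw a uniformly random order i_1, …, i_n, and u ~ N(0, (r/2) I)
    for t = 1, …, m, with i = i_t and r_t = (1 + t/m) r/2:    # warm-up
        u ← u + N(0, (r/(2m)) I)
        with probability 1/2:  (u, _) ← exchange(u, y_i, z_i, r_t)
        otherwise:             u ← u − r_t ψ(z_i·u) z_i
    for t = m+1, …, n, with i = i_t:                          # forward sweep
        (u, b_i) ← exchange(u, y_i, z_i, r)
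    return Ω = (order, u, b)

function copy(Ω)
    for t = n, …, m+1, with i = i_t:                          # backward sweep
        (u, y*_i) ← exchange(u, b_i, z_i, r)
    return y*
```

The *retained* samples are $R=\{i_{m+1},\dots,i_n\}$. The other labels are never used after the warm-up. Every call to `copy` starts from the same $\Omega$, and we write $Q_\Omega$ for the law of its output. Both `prepare` and `copy` take $O(nd)$ arithmetic operations.

**The exchange step.** The function `exchange` does not use $\theta$, but it is exactly reversible for every $\theta$.

**Proposition 1.** *Let $u\sim N(\theta,rI)$ and $y\sim\mathrm{Bernoulli}(\sigma(z\cdot\theta))$ be independent, and let $(u',b)$ be the output of* `exchange`*. Then $(u,y)$ and $(u',b)$ form an exchangeable pair, and $\mathbb Eq=\sigma(z\cdot\theta)$.*

*Proof.* The joint density of $(v,y)$ is proportional to
$$\exp\big(y\,z\cdot\theta-|v-ryz-\theta|^2/(2r)\big).$$
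Given $v$, the log-odds of $y=1$ are therefore
$$z\cdot\theta+z\cdot(v-\theta)-r|z|^2/2=z\cdot v-r|z|^2/2 .$$
So $y$ and $b$ are conditionally independent $\mathrm{Bernoulli}(q)$ variables. Finally, $u=v-ryz$ and $u'=v-rbz$. ∎

**The warm-up.** Proposition 1 requires a Gaussian centred at the unknown $\theta$. Adding Gaussian noise to an estimate is not enough, because the estimation error remains in the result. We instead use the fact that this Gaussian is stationary under exchanges with fresh labels. The added noise removes the lattice structure of the jumps, and the step involving $\psi$ pulls back extreme log-odds.

For the power analysis we allow the null hypothesis to be false. For independent labels and an admissible $\theta$, put
$$
\kappa_i=\mathrm{KL}\big(\mathrm{law}(y_i)\,\|\,\mathrm{Bernoulli}(\mu_i)\big),\qquad\kappa=\sum_i\kappa_i .
$$

**Theorem 1.** *Assume (4). For independent labels and every admissible $\theta$, the reservoir $u_m$ at the end of the warm-up satisfies*
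$$
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(u_m\mid\text{order})\,\big\|\,N(\theta,rI)\big)\le Cn^3e^{-ck}+C\kappa .
$$

The proof, in the Appendix, rests on a dimension-free logarithmic Sobolev inequality for jumps in arbitrary directions.

### 3.2 Validity

**Theorem 2.** *Assume (1) and (4), and let $\varepsilon=Cn^2e^{-ck}$. The law of $(\Omega,y_R)$ is within total variation $\varepsilon$ of a law under which $y_R\mid\Omega\sim Q_\Omega$.*

*Consequently, for every $J$, the retained labels and $J$ copies are within $\varepsilon$ of being conditionally i.i.d. given $\Omega$. For any search space, and any scores computed from $\Omega$ and a label vector on $R$, procedure (3) reports a pattern with probability at most $\alpha+\varepsilon$.*

*Proof.* Given the order, $u_m$ is independent of $y_R$. By Theorem 1 with $\kappa=0$ and Pinsker's inequality, we may replace $u_m$ by an independent $N(\theta,rI)$ vector at a cost of $\varepsilon$ in total variation.

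Given the order, the forward sweep is now a stationary Markov chain on pairs consisting of a reservoir and a label vector. Each of its steps is reversible by Proposition 1. Its time reversal therefore applies the same steps in the opposite order, which is what `copy` does. The other claims follow because further processing cannot increase total variation. ∎

Taking $k$ to be a large multiple of $\log n$ gives $\varepsilon\le n^{-A}$. When $h=O(d/n)$, it suffices to discard $O(d\log^2n)$ labels. The error depends on neither $J$ nor $|\mathcal M|$.

Theorem 2 also gives testability a meaning again. For the one-sided test based on the number of retained cases that contain $\mathcal S$, the minimum attainable $p$-value is the $Q_\Omega$-probability that all retained transactions containing $\mathcal S$ are cases. This can only increase when $\mathcal S$ is extended.

## 4 Power and limits

**Power.** Exchangeability alone could be achieved by returning the data unchanged. We now show that, for pattern scores, our copies behave like fresh draws from the true null.

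Let $u_n$ be the reservoir stored in $\Omega$. Let $\hat w_i$ be $\sigma'$ evaluated at $z_i\cdot u_n$ clipped to $[-B,B]$. Define
$$
T_{\mathcal S}=\sum_{i\in R}x^{\hat w}_{\mathcal S,i}(y_i-q_i),\qquad
T^*_{\mathcal S}=\sum_{i\in R}x^{\hat w}_{\mathcal S,i}(y^*_i-q^*_i),
$$
where $q_i$ and $q_i^*$ are the probabilities used at sample $i$ in the forward and backward sweeps. The path of the reservoir can be reconstructed from $\Omega$ and the labels. Thus $T$ and $T^*$ are the same function of $(\Omega,y_R)$ and $(\Omega,y^*)$, and Theorem 2 applies to them.

**Theorem 3.** *Consider a sequence of problems with $n\to\infty$, fixed $B$, independent labels and admissible $\theta$. Let*
$$\zeta=\max_{\mathcal S,i}|x^w_{\mathcal S,i}|,\qquad L=1+\log|\mathcal M|+\kappa ,$$
*and suppose that $\epsilon_n:=\sqrt{h+\zeta^2L}\,\log n\to0$. Take $k=C_0\log n$ with $C_0$ a sufficiently large constant, and let $\rho\to0$ so slowly that $\epsilon_n\rho^{-1}\log(1/\rho)\to0$.*

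*Then a copy can be coupled with a draw $y^\circ$ from (1), independent of $(y,\Omega)$, so that*
$$
\max_{\mathcal S}|T_{\mathcal S}-T^\circ_{\mathcal S}(y)|+\max_{\mathcal S}|T^*_{\mathcal S}-T^\circ_{\mathcal S}(y^\circ)|=o_P(\sqrt L).
$$
*In particular, fix $\alpha'<\alpha$ and $\gamma>0$, and let $t^\circ$ be the $(1-\alpha')$-quantile of $\max_{\mathcal S}|T^\circ_{\mathcal S}(y^\circ)|$. If $J\to\infty$, then with probability tending to one, (3) reports every pattern with $|T^\circ_{\mathcal S}(y)|>t^\circ+\gamma\sqrt L$.*

If $h=O(d/n)$ and $\zeta^2=O(1/n)$, the hypothesis holds whenever
$$d+\log|\mathcal M|+\kappa=o(n/\log^2n).$$
The patterns may overlap arbitrarily.

**Discarding labels is necessary.** Both impossibility results use a slightly perturbed categorical covariate. There are $d$ blocks of $2s$ samples, so $n=2sd$. One pattern, with occurrence vector $x$, occurs in half of each block. A sample $i$ in block $j$ has covariate vector $(1+\delta x_i)e_j$, where $0<\delta\le1$, and $\theta\in[0,1]^d$. This design has $B=2$, $h\le2/s$ and $\zeta=O(n^{-1/2})$. Each block gives a $2\times2$ table of pattern against label.

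**Proposition 2.** *Let $\delta=1/(2s)$. Suppose a randomised procedure maps $y$ to $y^*\in\{0,1\}^n$, and that $(y,y^*)$ and $(y^*,y)$ are within total variation $\varepsilon$ for every $\theta\in[0,1]^d$. Then for each $t$ there is such a $\theta$ for which*
$$\mathbb P(\text{at least $t$ of the $d$ tables differ between $y$ and $y^*$})\le\varepsilon+e^{-ct/s^4}.$$

Take $s\asymp\log^3n$ and $\varepsilon\to0$. For some $\theta$, a sampler of the *entire* label vector can then change only polylogarithmically many tables, whatever its running time. Its copy has the same oracle score as the data, up to $o_P(1)$. On the same design, Algorithm 1 discards $o(n)$ labels and produces an asymptotically independent score.

**The leverage condition is nearly optimal.**

**Proposition 3.** *Let $\delta=n^{-1/4}$ and $s\le c\log n$, with $c$ a small absolute constant, and put $\beta=2\pi n^{-3/10}$. Any test of level $\alpha$ for all $\theta\in[0,1]^d$ has power at most $\alpha+o(1)$ against the log-odds $z_i\cdot\theta+\beta x_i$, for some $\theta\in[0,1]^d$.*

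The oracle detects effects of order $n^{-1/2}$ in this design. So no procedure can be both valid and as powerful as in Theorem 3 on all designs with $h\le C/\log n$.

## 5 Conclusions

Within-stratum permutation has an efficient counterpart for continuous covariates. The number of covariates can be nearly linear in the sample size, and the price is a vanishing fraction of the labels. Since Theorem 2 holds for any statistic, it also gives conditional randomisation tests for a binary treatment with an unknown logistic propensity.

The error guarantee concerns the complete null hypothesis (1), and it requires the logistic model and the bound $B$ to be correct. We have not optimised constants or run experiments. The range of leverages between $1/\log^2n$ and $1/\log n$ remains open.

## Appendix: Proofs

Let $\phi_s$ be the $N(0,sI)$ density on $\mathbb R^d$, and let $\phi=\phi_1$. For a probability density $f\phi$, write
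$$\operatorname{Ent}f=\int (f\log f)\,\phi,\qquad \mathcal I(f)=\int\frac{|\nabla f|^2}{f}\,\phi .$$
We use the following standard results.

- **(F1)** [20] For the Ornstein–Uhlenbeck semigroup $P_t$ and $0<\tau\le\infty$, we have $\operatorname{Ent}f-\operatorname{Ent}P_\tau f=\int_0^\tau \mathcal I(P_tf)\,dt$. The integrand is non-increasing.
- **(F2)** [21] A vector $\xi\sim f\phi$ can be coupled with $\xi^\circ\sim\phi$ so that $\mathbb E|\xi-\xi^\circ|^2\le2\operatorname{Ent}f$.
- **(F3)** [22] If $\sum_iz_iz_i^\top=I$, $|z_i|^2\le h$, and $U$ is a uniformly random set of $\rho n$ indices with $\rho<1/2$, then $\mathbb P(\|\sum_{i\in U}z_iz_i^\top\|\ge1/2)\le d(2e\rho)^{1/(2h)}$.
- **(F4)** [23] For a locally Lipschitz function $F$ of a standard Gaussian vector and $p\ge2$, we have $\|F-\mathbb EF\|_p\le C\sqrt p\,\||\nabla F|\|_p$.
- **(F5)** [24] Consider a martingale started at zero with increments bounded by $b$. With probability at least $1-2e^{-p}$, either its predictable variance exceeds $v$, or its final absolute value is at most $C(\sqrt{vp}+bp)$.

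### A.1 An entropy inequality for jumps

For $a\in\mathbb R^d$ define
$$\omega_a(x)=\min_\pm\phi(x\pm a/2),\qquad D_a(x)=\sqrt{f(x+a/2)}-\sqrt{f(x-a/2)},$$
$$H_a(f)=\int\omega_a(x)\,\big(1+(a\cdot x)^2\big)\,D_a(x)^2\,dx .$$
The first lemma lets us replace a smoothed derivative by an average of finite differences.

**Lemma 1.** *Let $g$ be the $N(0,V)$ density on $\mathbb R$, with $V\ge1$. There is a function $K$ such that, with $\bar K(\tau)=\int_{\tau-1/2}^{\tau+1/2}K$,*
$$0\le K(\tau)\le3\,g(|\tau|+\tfrac12)\,(1+|\tau|/V),\qquad |g-\bar K|\le Cg/V .$$

*Proof.* Put $K(\tau)=-\sum_{j\ge0}g'(|\tau|+\frac12+j)$. The function $|g'|$ is unimodal on $(0,\infty)$. So for $x>0$,
$$\sum_{j\ge0}|g'(x+j)|\le g(x)+\sup_{[x,\infty)}|g'|\le g(x)(2+x/V),$$
which gives the first bound.

For $|\tau|\ge\frac12$ the sum telescopes after integration, and $\bar K(\tau)=g(\tau)$. For $0<\tau<1$, comparing a sum with an integral gives
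$$|K'(\tau)|\le|g'(\tau+\tfrac12)|+\int|g'''|\le CV^{-3/2}.$$
On $[-\frac12,\frac12]$, both $\bar K'(\tau)=K(\frac12+\tau)-K(\frac12-\tau)$ and $g'$ are therefore $O(V^{-3/2})$. The functions $\bar K$ and $g$ agree at the endpoints of this interval, and $g\ge cV^{-1/2}$ on it. The second bound follows. ∎

**Lemma 2.** *Suppose $|a_i|^2\le\lambda\le1$ and $\frac r4I\preceq\sum_ia_ia_i^\top\preceq rI$. For every smooth positive probability density $f\phi$ with $\mathcal I(f)<\infty$,*
$$\operatorname{Ent}f\le\frac Cr\sum_iH_{a_i}(f)+C\lambda\, \mathcal I(f).$$

*Proof.* For $0<s<1$, let $W\sim\phi_s$ and $X\sim\phi_{1-s}$ be independent, and put $f_s(x)=\mathbb Ef(x+W)$. Substituting $s=1-e^{-2t}$ in (F1) gives
$$
\operatorname{Ent}f=\frac12\int_0^1\mathcal J(s)\,ds,\qquad \mathcal J(s)=\mathbb E\frac{|\nabla f_s(X)|^2}{f_s(X)}\le \mathcal I(f), \tag{5}
$$
where the last inequality is Cauchy–Schwarz.

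Fix $s\ge\lambda$ and $a=a_i\ne0$. Write $W=W_\perp+\tau a$, with $W_\perp$ orthogonal to $a$. Then $\tau$ has density $g$ with $V=s/|a|^2\ge1$. For $F(\tau)=f(x+W_\perp+\tau a)$, Fubini's theorem gives
$$
a\cdot\nabla f_s(x)=\mathbb E\!\int K(\tau)\big[F(\tau+\tfrac12)-F(\tau-\tfrac12)\big]d\tau+\mathbb E\!\int(g-\bar K)F' .
$$
In the first term, factor the bracket as the difference of the square roots times their sum. Since $g(|\tau|+\frac12)=\min_\pm g(\tau\pm\frac12)$,
$$\mathbb E\int g(|\tau|+\tfrac12)\Big(\sqrt{F(\tau+\tfrac12)}+\sqrt{F(\tau-\tfrac12)}\Big)^2d\tau\le4f_s(x).$$
Apply Lemma 1 and Cauchy–Schwarz to both terms. Using $\tau/V=a\cdot W/s$, we obtain
$$
\frac{(a\cdot\nabla f_s(x))^2}{f_s(x)}\le C\!\int\!\min_\pm\phi_s(v\pm\tfrac a2)\Big(1+\frac{|a\cdot v|}s\Big)^2D_a(x+v)^2\,dv+\frac{C\lambda^2}{s^2}\,\mathbb E\frac{(a\cdot\nabla f)^2}{f}(x+W).
$$

Now average over $x=X$. Given $X+W=\xi'$, the variable $a\cdot W/s$ has mean $a\cdot\xi'$ and variance at most $1$. For either sign and every $\xi$, it follows that
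$$
\int\phi_{1-s}(\xi-v)\,\phi_s(v\pm\tfrac a2)\Big(1+\frac{|a\cdot v|}s\Big)^2dv\le C\phi(\xi\pm\tfrac a2)\big(1+(a\cdot\xi)^2\big).
$$
The first term thus averages to at most $CH_a(f)$. Summing over $i$ gives
$$\frac r4\mathcal J(s)\le C\sum_iH_{a_i}(f)+\frac{C\lambda^2}{s^2}\,r\,\mathcal I(f).$$
Insert this into (5) for $s\ge\lambda$, and use $\mathcal J(s)\le \mathcal I(f)$ for $s<\lambda$. ∎

### A.2 Proof of Theorem 1

Put $\lambda=rh$. By (4) and $h\ge1/n$,
$$\lambda\le1/k,\qquad r/n=k/m\le1,\qquad r\ge1.$$
At step $t$ we use the coordinates $\xi=(u-\theta)/\sqrt{r_t}$, and we write $a_i=\sqrt{r_t}\,z_i$ and $\eta_i=z_i\cdot\theta$. Then $|a_i|^2\le\lambda$ and $z_i\cdot u=\eta_i+a_i\cdot\xi$.

**Lemma 3.** *Let $\xi\sim f\phi$ be independent of $y_i$. Apply to it, with index $i$, either the exchange or the step involving $\psi$. Each increases $\operatorname{Ent}f$ by at most $C$. The average of the two changes is at most*
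$$-cH_{a_i}(f)+C\kappa_i+\lambda\,\mathbb P(|a_i\cdot\xi|>1).$$

*Proof.* We omit the index $i$, except on $\kappa_i$.

*The exchange.* In the present coordinates, $v=\xi+ya$. Take as reference law the one with $f=1$ and $y\sim\mathrm{Bernoulli}(\mu)$. The likelihood ratio of $(v,y)$ is $l_yf(v-ya)$, where $l_y$ is the likelihood ratio of the label. Its relative entropy is $\operatorname{Ent}f+\kappa_i$.

Under the reference law the output has density $\phi$, by Proposition 1. The output is generated from $v$, so its relative entropy is at most that of $v$. By the chain rule, the latter is $\operatorname{Ent}f+\kappa_i$ minus the conditional relative entropy of $y$ given $v$.

For $G\ge0$, Jensen's inequality gives $\mathbb E[G^2\log(G^2/\mathbb EG^2)]\ge\operatorname{Var}G$. Hence that conditional relative entropy is at least
$$
\int\frac{p_0p_1}{p_0+p_1}\Big(\sqrt{l_1f(v-a)}-\sqrt{l_0f(v)}\Big)^2dv,\qquad p_1=\mu\phi(v-a),\quad p_0=(1-\mu)\phi(v).
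$$
The weight is at least $c\,\omega_a(v-a/2)$. The square is at least
$$\tfrac12D_a(v-a/2)^2-2(\sqrt{l_1}-1)^2f(v-a)-2(\sqrt{l_0}-1)^2f(v).$$
Also $\sum_y(\sqrt{l_y}-1)^2\le C\kappa_i$. The change in entropy is therefore at most
$$
-c\int\omega_aD_a^2+C\kappa_i. \tag{6}
$$

*The step involving $\psi$.* This is the bi-Lipschitz map $\xi\mapsto\xi-\Psi(\xi)a$, where $\Psi(\xi)=\psi(\eta+a\cdot\xi)$. By a change of variables, the entropy changes by
$$
\mathbb E\Big[-(a\cdot\xi)\Psi+\tfrac12|a|^2\Psi^2-\log\big(1-|a|^2\mathbf 1_{\Psi\ne0}\big)\Big].
$$
Since $|\eta|\le B$, we have $(a\cdot\xi)\Psi\ge\Psi^2$, and $\Psi\ne0$ implies $|a\cdot\xi|>1$. So the change is at most
$$
-\tfrac12\mathbb E\Psi^2+2\lambda\,\mathbb P(|a\cdot\xi|>1). \tag{7}
$$

Finally, $(a\cdot x)^2\le C+C\min_\pm\Psi(x\pm a/2)^2$ and $D_a(x)^2\le f(x+a/2)+f(x-a/2)$. These give
$$H_a(f)\le C\int\omega_aD_a^2+C\,\mathbb E\Psi^2.$$
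The lemma follows from (6), (7) and $\kappa_i\le C$. ∎

*Proof of Theorem 1.* Condition on $i_1,\dots,i_t$ and on the first $t$ choices between the two operations. Let $E_t$ be the relative entropy of the conditional law of the reservoir after step $t$ with respect to $N(\theta,r_tI)$. Then $E_0=|\theta|^2/r\le nB^2$. Adding noise does not increase the relative entropy, so Lemma 3 shows that $E_t\le Cn$ always.

Fix the indices and choices before step $t$, and let $f\phi$ be the density of $\xi$ after the noise of step $t$. In our coordinates the noise acts as $P_\tau$, with $\tau=\frac12\log(r_t/r_{t-1})\ge1/(4m)$. So $f$ is smooth and positive, and (F1) gives
$$
E_{t-1}-\operatorname{Ent}f\ge \mathcal I(f)/(4m). \tag{8}
$$

The coupling in (F2) gives
$$\mathbb P(|a_i\cdot\xi|>1)\le2e^{-1/(8\lambda)}+4\,\mathbb E\big(a_i\cdot(\xi-\xi^\circ)\big)^2.$$
The sum of these probabilities over $i$ is at most $2ne^{-k/8}+8r\operatorname{Ent}f$.

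The next index is uniform on the set $A$ of unused indices, and $n/2\le|A|\le n$. Averaging Lemma 3 over it yields
$$
\mathbb E[E_t\mid\text{past}]\le E_{t-1}-G+16\lambda\frac km\operatorname{Ent}f+\frac{C\kappa}n+4e^{-k/8}, \tag{9}
$$
where
$$G=E_{t-1}-\operatorname{Ent}f+\frac cn\sum_{i\in A}H_{a_i}(f).$$

Suppose that $\sum_{i\in A}z_iz_i^\top\succeq I/2$. Then Lemma 2 applies to $(a_i)_{i\in A}$. Multiplying its conclusion by $r/n=k/m$, and using $\lambda k\le1$ and (8), we get $\frac km\operatorname{Ent}f\le CG$. Because $k\le m$, this also gives $\frac kmE_{t-1}\le CG$. For $k\ge k_0$, the third term on the right of (9) is at most $G/2$.

By (F3), the supposition fails with probability at most $d\,2^{-1/(2h)}\le ne^{-k}$. In that case we use $E_t\le Cn$. Altogether,
$$
\mathbb EE_t\le(1-ck/m)\,\mathbb EE_{t-1}+C\kappa/n+Cn^2e^{-k/8}.
$$
Iterating gives $\mathbb EE_m\le Cn^3e^{-ck}+C\kappa$. By convexity, averaging over the choices of operation can only reduce the relative entropy. ∎

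### A.3 Proof of Theorem 3

Generate the copy as $y_i^*=\mathbf 1[U_i\le q_i^*]$ and set $y_i^\circ=\mathbf 1[U_i\le\mu_i]$, where $U_1,\dots,U_n$ are fresh uniform variables.

We first work under the *ideal law*, in which (1) holds and $u_m\sim N(\theta,rI)$ is independent of the order and the labels. By Proposition 1, each later reservoir $u_t$ has law $N(\theta,rI)$ and is independent of the order.

Fix a pattern and write $x=x^w_{\mathcal S}$. Then $|x|\le C$, $|x_i|\le\zeta$ and $\sum_ix_iw_iz_i=0$. Fix $p\ge2$, and call an event *likely* if it has probability at least $1-Ce^{-p}$. By Markov's inequality, a bound in $L^p$ is likely to hold up to a factor $e$. Put
$$\Delta=\sqrt{r(h+\zeta^2p)},\qquad\Lambda=\log(1/\rho),\qquad\Gamma(u)=\Big(\sum_ix_i^2\big(z_i\cdot(u-\theta)\big)^2\Big)^{1/2}.$$
We have $\mathbb E\Gamma(u_t)^2\le Crh$, and $\Gamma$ is $\zeta$-Lipschitz. So (F4) gives
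$$
\|\Gamma(u_t)\|_p\le C\Delta. \tag{10}
$$
Note also that $\lambda\le\Delta$ and $\zeta\sqrt p\le\Delta$.

**Step 1: replacing the coefficients.** Let $W$ and $\hat W$ be the diagonal weight matrices. Before scaling, the $\hat w$-residual of $x$ is
$$x-Z(Z^\top\hat WZ)^{-1}Z^\top(\hat W-W)x .$$
Since $\hat w_i\ge c$ and $|\hat w_i-w_i|\le|z_i\cdot(u_n-\theta)|$, we get $|x^{\hat w}_{\mathcal S}-x|\le C\Gamma(u_n)$.

Let $\bar x$ be $x$ with the entries in the first $m$ and last $m$ positions of the order set to zero. Comparison with sampling with replacement [25] gives $\mathbb Ee^{|x-\bar x|^2/\zeta^2}\le e^{C\rho/\zeta^2}$. So it is likely that $|x-\bar x|\le C(\sqrt\rho+\Delta)$.

Both $\bar x$ and $x_{\mathcal S}^{\hat w}$ are functions of $\Omega$. Given $\Omega$, the variables $y_i-q_i$ are martingale differences along the backward sweep, by the proof of Theorem 2. So are the $y_i^*-q_i^*$. Moreover, $y$ and $y^\circ$ are independent of the order. The Azuma–Hoeffding inequality now shows that each of
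$$
\begin{aligned}
&T_{\mathcal S}-\bar x\cdot(y-q),&&T^\circ_{\mathcal S}(y)-\bar x\cdot(y-\mu),\\
&T^*_{\mathcal S}-\bar x\cdot(y^*-q^*),&&T^\circ_{\mathcal S}(y^\circ)-\bar x\cdot(y^\circ-\mu)
\end{aligned} \tag{11}
$$
is likely to be at most $C\sqrt p(\sqrt\rho+\Delta)$ in absolute value.

**Step 2: the observed score.** We must bound $\bar x\cdot(q-\mu)=\sum_tX_t$, where $X_t=x_{i_t}(q_{i_t}-\mu_{i_t})$ and $m<t\le n-m$. Here we reveal the order one index at a time along the forward sweep. Given the past, $i_t$ is uniform on the unused set $A_t$, and $\sum_t1/|A_t|\le\Lambda$. For $i=i_t$,
$$q_i=\sigma\big(z_i\cdot u_{t-1}+(y_i-\tfrac12)r|z_i|^2\big).$$
Therefore
$$\mathcal V:=\sum_t\mathbb E[X_t^2\mid\text{past}]\le C\sum_t\frac{\Gamma(u_{t-1})^2+\lambda^2}{|A_t|}.$$
By (10) and Minkowski's inequality, it is likely that $\mathcal V\le C\Lambda\Delta^2$. By (F5), the martingale part of $\sum_t X_t$ is then likely to be at most $C\sqrt{p\Lambda}\,\Delta$ in absolute value.

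The conditional mean of $X_t$ is $F_{A_t}(u_{t-1})/|A_t|$, where
$$
F_A(u)=\sum_{i\in A}x_i\big(s_i(z_i\cdot u)-\mu_i\big),\qquad
s_i(\tau)=\mu_i\,\sigma\big(\tau+\tfrac{r|z_i|^2}2\big)+(1-\mu_i)\,\sigma\big(\tau-\tfrac{r|z_i|^2}2\big).
$$
Proposition 1 shows that $F_A$ has mean *exactly zero* under $N(\theta,rI)$, for every $A$. Since $|s_i'(\tau)-w_i|\le|\tau-\eta_i|+\lambda$,
$$|\nabla F_A(u)|\le\Big|\sum_{i\in A}\nu_i\Big|+C(\Gamma(u)+\lambda),\qquad \nu_i=x_iw_iz_i .$$

The $\nu_i$ sum to zero, so $\sum_{i\in A_t}\nu_i$ is centred. Subtracting the sum over an independent copy $A_t'$ can only increase its $L^p$ norm. Match $A_t\setminus A_t'$ with $A_t'\setminus A_t$ at random. Given the unordered pairs, their orientations are independent fair signs. Comparing signs with independent standard Gaussians $g_i$, and using (F4), we obtain
$$\Big\|\sum_{i\in A_t}\nu_i\Big\|_p\le C\Big\|\sum_{i=1}^ng_i\nu_i\Big\|_p\le C(\sqrt h+\zeta\sqrt p)\le C\Delta .$$
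Apply (F4) conditionally on $A_t$. With (10), this gives $\|F_{A_t}(u_{t-1})\|_p\le C\sqrt{pr}\,\Delta$. Summing over $t$, we conclude that it is likely that
$$
|\bar x\cdot(q-\mu)|\le C\Lambda\sqrt{pr}\,\Delta. \tag{12}
$$

**Step 3: the copy.** The difference $\bar x\cdot(y^*-q^*)-\bar x\cdot(y^\circ-\mu)$ is a martingale along the backward sweep. Its increments are bounded by $\zeta$, and its predictable variance is at most $\sum_i\bar x_i^2|q_i^*-\mu_i|$.

The pair $(\Omega,q^*)$ has the same law as $(\Omega,q)$, and
$$\sum_i\bar x_i^2|q_i-\mu_i|\le C\Big(\sum_tX_t^2\Big)^{1/2}.$$
The inequality $e^v\le1+2v$ on $[0,1]$ gives $\mathbb E\exp\big((\sum_t X_t^2-2\mathcal V)/\zeta^2\big)\le1$. So it is likely that $\sum_t X_t^2\le C\Lambda\Delta^2$. By (F5), it is likely that
$$
|\bar x\cdot(y^*-q^*)-\bar x\cdot(y^\circ-\mu)|\le C\sqrt p\,\big((\Lambda\Delta^2)^{1/4}+\Delta\big). \tag{13}
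$$

**Step 4: all patterns, under the actual law.** Take $p=jL$, with $j$ a large fixed number. Then
$$\Lambda\sqrt r\,\Delta\le C_0\sqrt j\,\Lambda\epsilon_n/\rho\to0,$$
so the bounds for (11), (12) and (13) are all $o(\sqrt L)$. Under the ideal law they hold for all patterns at once, outside an event of probability $Ce^{-(j-1)L}$.

The bound on $T_{\mathcal S}^\circ(y)-\bar x\cdot(y-\mu)$ involves only the order and $y$. The actual law of these has relative entropy $\kappa$ with respect to the ideal law. The other bounds involve only the order, $u_m$, $y_R$ and later randomness. By Theorem 1, the actual law of these has relative entropy at most $CL$.

Apply to each group the entropy inequality
$$\mathbb Q(E)\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\log(1/\mathbb P(E))}.$$
The actual failure probability is at most $C/j$. Since $j$ is arbitrary, the first claim follows.

For the second claim, Markov's inequality shows that only an $o_P(1)$ fraction of the copies have error above $\gamma\sqrt L/2$. By the law of large numbers, at most an $\alpha'+o_P(1)$ fraction of the oracle maxima exceed $t^\circ$. So (3) holds simultaneously for all the stated patterns, with probability tending to one. ∎

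### A.4 Proof of Proposition 2

The sufficient statistic of a block is $\tau=\sum_i(1+\delta x_i)y_i$. Different tables give values of $\tau$ at least $\delta$ apart.

Give $\theta$ the uniform prior on $[0,1]^d$. The posterior is a product over blocks. Each factor belongs to an exponential family on $[0,1]$ with natural parameter $\tau$ and log-partition function $\Phi$, say. Throughout the range of $\tau$, its log-density is $3s$-Lipschitz. Its density is therefore at most $Cs$, and its variance $\Phi''(\tau)$ is at least $c/s^2$.

The Hellinger affinity of two such factors is
$$\exp\Big(\Phi\big(\tfrac{\tau+\tau'}2\big)-\tfrac12\Phi(\tau)-\tfrac12\Phi(\tau')\Big)\le e^{-c(\tau-\tau')^2/s^2}.$$
Let $\mathcal F$ be the set of pairs $(y,y')$ whose tables differ in at least $t$ blocks. For these pairs, the two posteriors have affinity at most $e^{-ct/s^4}$.

Let $P_\theta(y,y')$ be the joint law of data and copy, and let $\bar P$ be its average over the prior. By hypothesis,
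$$P_\theta(\mathcal F)\le\varepsilon+\sum_{\mathcal F}\sqrt{P_\theta(y,y')P_\theta(y',y)} .$$
The procedure does not depend on $\theta$. Hence the prior average of each summand is $\sqrt{\bar P(y,y')\bar P(y',y)}$ times the affinity of the two posteriors. These square roots sum to at most $1$, by Cauchy–Schwarz. So the prior average of $P_\theta(\mathcal F)$ is at most $\varepsilon+e^{-ct/s^4}$. ∎

### A.5 Proof of Proposition 3

We use Le Cam's method of two mixtures. In one block, put $a=\sum_ix_iy_i$ and $\tau=\sum_iy_i+\delta a\in[0,3s]$. Then $\sin2\pi\tau=\sin2\pi\delta a$.

Let $D=\lfloor(\log n)/100\rfloor$, and let $\ell_0,\dots,\ell_D$ be the Lagrange basis for the nodes $t_j=j/D$. A point $v=t_l+2\pi\mathrm i$ is within distance $7$ of every node, so
$$\sum_j|\ell_j(v)|\le(14D)^D/D!\le40^D .$$
The Hermite–Genocchi formula for the interpolation error gives
$$\Big|e^{v\tau}-\sum_j\ell_j(v)e^{t_j\tau}\Big|\le\frac{(21s)^{D+1}e^{3s}}{(D+1)!}\le\frac1n ,$$
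provided that the constant in $s\le c\log n$ is small enough.

Set $G(\tau)=\sum_le^{t_l\tau}\ge D+1$ and $b_j=\sum_l\operatorname{Im}\ell_j(t_l+2\pi\mathrm i)$. For large $n$ we have $|b_j|\le(D+1)40^D\le n^{1/20}$. Summing the imaginary parts over $l$ gives
$$
\sum_j(1+n^{-1/20}b_j)\,e^{t_j\tau}
=G(\tau)\big(1+n^{-1/20}\sin2\pi\delta a+O(1/n)\big)
=G(\tau)\,e^{\beta a}\big(1+O(n^{-0.55})\big).
$$
The last step uses $\beta=2\pi\delta n^{-1/20}$ and $a=O(\log n)$.

The coefficients on the left are nonnegative. As a function of the labels of the block, the left side is thus proportional to a mixture of null laws. Likewise, $G(\tau)e^{\beta a}$ is proportional to a mixture of alternatives with effect $\beta$.

After normalisation, the likelihood ratio of these mixtures is $1+O(n^{-0.55})$, so their relative entropy is $O(n^{-1.1})$. Mixing independently over the $d\le n$ blocks gives total relative entropy $O(n^{-0.1})$. By Pinsker's inequality, the average power of any level-$\alpha$ test is at most $\alpha+o(1)$. ∎
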